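\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sp{\mathbb{S}^{d-1}}
\def\BB{\mathcal{B}}
\def\VV{\mathcal{V}}
\def\EE{\mathcal{E}}
\def\YY{\mathcal{Y}}
\def\MM{\mathcal{M}}
\def\OO{\mathcal{O}}
\def\MP{\mathrm{MP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title[Learning curves with derivative data]{Exact Learning Curves of Kernel Regression with Derivative Data\\ and the Failure of Gaussian Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sobolev training fits a model to the derivatives of a target along with its values. We determine the limiting test error of kernel ridge regression on the unit sphere of $\R^d$ when all derivatives up to order $r$ are observed at $n\asymp d^m$ random points, for all integers $r\ge0$ and $m\ge1$. We also determine the limiting spectrum of the kernel matrix. Both are governed by one measure, whose moments count homomorphisms into a Kneser graph. This measure is the Marchenko--Pastur law if and only if $m>r$. For $m\le r$, the Gaussian equivalent model strictly underestimates the optimal error. The interpolation threshold then lies beyond the point where labels and unknowns are equal in number, at the first root of an explicit polynomial. Finally, we find the order of the double descent peak in every case. At $n=d$, gradients reduce it from a power to a logarithm, and Hessians make it bounded.
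\end{abstract}
\maketitle

\section{Introduction}

Kernel ridge regression (KRR) with an inner-product kernel is a standard model for generalization in high dimension, and it describes wide networks in the lazy regime. Ghorbani et al.\ \cite{GMMM21} showed that its test error on the sphere is flat between the sample sizes $n\asymp d^m$, $m=1,2,\ldots$, so that all learning takes place at these critical scalings. At such a scaling the kernel matrix has a shifted Marchenko--Pastur spectrum \cite{LuYau,Mis22}, and Xiao et al.\ \cite{Xiao22} obtained the exact learning curve. Hu et al.\ \cite{HLM24} extended the curve to random features. These results share a principle known as Gaussian equivalence: the features of the critical degree may be replaced by independent Gaussian variables. In particular, the double descent peak occurs where the number of labels equals the number of these features.

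In many applications each input also comes with derivatives of the target. Examples are Gaussian process models of dynamical systems \cite{Solak03}, molecular force fields \cite{Chmiela17} and Sobolev training of networks \cite{Czarnecki17}. For kernel methods with differential information, the existing theory gives error bounds; see, e.g., \cite{Shi10,Brogat26}. The closest exact result is due to Fisher et al.\ \cite{Fisher25}. They analyze random features by the replica method when $n\asymp d$ and each gradient is projected onto a bounded number of directions. To our knowledge, the exact learning curve for full gradients, or for higher derivatives, has remained open at every critical scaling. The obstacle is dependence. One input produces about $d^r/r!$ labels, and the linear constraints imposed at different inputs can be redundant. For instance, the gradients $Ax$ and $Ay$ of a quadratic form always satisfy $y^\top Ax=x^\top Ay$.

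We solve this problem for every derivative order $r$ and every critical scaling $n\asymp d^m$. The spectrum (Theorem \ref{T:spec}) and the test error (Theorem \ref{T:risk}) are expressed through one probability measure $\nu$. Gaussian equivalence holds exactly when $m>r$. When $m\le r$ it predicts an error that no estimator attains, and it misplaces the interpolation threshold. We give $\nu$ in closed form at all scalings for gradient and Hessian data. For all $m$ and $r$ we compute the threshold, the fraction of the signal that is missed below it, and the order of the peak.

The proof has two parts. First, we reduce the kernel matrix to an operator on subsets of $\{1,\ldots,d\}$ and count its closed walks. Second, rotating points and derivatives together makes the expected error linear in the harmonic spectrum of the target. Its coefficients are supergradients of a Bayes error, which needs only the limiting eigenvalue distribution. This joint invariance, and its use on sums over derivatives, appear in the work of Jin and Wu \cite{JinWu26} on differential neural tangent kernels. The measure $\nu$ also has predecessors. Its case $m=r=1$ was found by Benigni and Paquette \cite{BP25} in the covariance of neural tangent features, and the atom of that case is present in \cite{GMMM19}. In general $\nu$ mixes classical and free independence in the sense of \cite{Mlot04,SW16}, which Charlesworth and Collins \cite{CC21} realized by independent matrices on overlapping tensor factors. Related counts occur for the Gaussian embedded ensembles of many-body physics \cite{MF75,BRW01}.

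Section \ref{S:Prelim} sets up the model and constructs $\nu$. Section \ref{S:Main} states the two limit theorems, and Section \ref{S:Impl} draws their consequences. The proofs for these two sections are in the appendices. We write $[n]=\{1,\ldots,n\}$ and $(j)_r=j(j-1)\cdots(j-r+1)$, with $(j)_0=1$. Limits are taken as $d\to\infty$ unless stated otherwise.

\section{Preliminaries}\label{S:Prelim}

\subsection{Kernel regression with derivative data}

Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\Sp$, $d\ge3$. We use the following facts from \cite[Chapter 2]{AH12}. The space $\YY_j$ of spherical harmonics of degree $j$ has dimension $B_j=(1+O(1/d))d^j/j!$, and $B_j$ is nondecreasing in $j$. These spaces are irreducible and pairwise inequivalent under the orthogonal group $\OO(d)$. Let $P_j$ be the projection onto $\YY_j$ and $(Y_{j,l})_l$ an orthonormal basis of it. Then $B_j^{-1}\sum_lY_{j,l}(x)Y_{j,l}(y)=Q_j(x^\top y)$, where $Q_0=1$ and
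\begin{equation}\label{E:rec}
 tQ_j(t)=\frac{j}{2j+d-2}Q_{j-1}(t)+\frac{j+d-2}{2j+d-2}Q_{j+1}(t).
\end{equation}

Fix an integer $r\ge0$ and a kernel $h(x^\top y)$ with
\[
 h(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad \sum_{j\ge0}(1+j)^ra_j<\infty .
\]
The Gaussian kernel $h(t)=e^{c(t-1)}$ is an example. By \eqref{E:rec}, the coefficients of $Q_j$ tend to those of $t^j$. Also, $t^j$ is a convex combination of $Q_0,\ldots,Q_j$ in which the weight of $Q_j$ tends to one. Hence $h=\sum_j\mu_jQ_j$ with $\mu_j=\mu_j(d)\ge0$, and dominated convergence gives
\begin{equation}\label{E:mu}
 \sum_{j\ge0}(1+j)^r|\mu_j-a_j|\to0 .
\end{equation}

For $v\in x^\perp$ let $\exp_xv=x\cos|v|+v\sin|v|/|v|$. The symmetrized covariant derivative $\nabla^sf(x)$ is the $s$-th derivative of $v\mapsto f(\exp_xv)$ at $v=0$. It lies in the space $\Sym^s(x^\perp)$ of symmetric tensors, which carries the Euclidean norm. The \emph{jet} of $f$ at $x$ is
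\[
 J_xf=\big(\nabla^sf(x)/\sqrt{s!}\,\big)_{s=0}^r\in\bigoplus_{s=0}^r\Sym^s(x^\perp).
\]
We draw $x_1,\ldots,x_n$ independently and uniformly from $\Sp$, put $Jf=(J_{x_i}f)_{i\in[n]}$, and observe $y=Jf+\varepsilon$. Given the inputs, the noise $\varepsilon$ has mean zero and covariance $\tau^2I$. The number of scalar labels is $N=n\binom{d+r-1}{r}$. With $\|\cdot\|_h$ the norm of the reproducing kernel Hilbert space of $h$, the estimator is
\begin{equation}\label{E:KRR}
 \hat f=\operatorname*{argmin}_g\big\{|Jg-y|^2+\lambda\|g\|_h^2\big\}=J^*(G[h]+\lambda I)^{+}y .
\end{equation}
Here $J^*$ is the adjoint with respect to $\|\cdot\|_h$, and $+$ denotes the pseudoinverse. The $N\times N$ \emph{kernel matrix} $G[h]=JJ^*$ is obtained by applying $J$ to both arguments of the kernel, so it is linear in $h$. For $\lambda=0$ we take the last expression in \eqref{E:KRR}, which is the interpolant of least norm.

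Throughout, we fix an integer $m\ge1$ and assume
\begin{equation}\label{E:scal}
 \frac{m!\,n}{d^m}\to\alpha\in(0,\infty),\qquad\text{and we put}\quad k=m+r,\quad M=\binom km,\quad \beta=M\alpha .
\end{equation}
Thus $\beta=\lim N/B_k$ is the number of labels per harmonic of degree $k$.

\subsection{Heaps and the limiting measure}

We use heaps of pieces \cite{CF69,Viennot86}. A \emph{letter} is an $m$-element subset of $[k]$. Take $k$ empty stacks, numbered by $[k]$. To \emph{push} a letter $S$ is to put the symbol $S$ on top of each stack whose number is in $S$. A \emph{heap} is a configuration reached by finitely many pushes. Let $\MM$ be the set of heaps, $\varnothing$ the empty heap, $|u|$ the number of pushes in $u$, and $Su$ the result of pushing $S$ on $u$. We call $S$ \emph{exposed} in $u$ if it is on top of all stacks in $S$. Pushes of disjoint letters commute, so $S$ is exposed in $u$ exactly when $u=Su'$ for a unique heap $u'$.

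On $\ell^2(\MM)$ define isometries $\ell_S\delta_u=\delta_{Su}$ and the bounded nonnegative operator
\begin{equation}\label{E:H}
 H=\sum_S(\sqrt\alpha+\ell_S)(\sqrt\alpha+\ell_S)^*
  =\sum_S\big(\alpha+\sqrt\alpha\,\ell_S+\ell_S\ell_S^*+\sqrt\alpha\,\ell_S^*\big).
\end{equation}
We define $\nu=\nu_{m,r,\alpha}$ as the spectral measure of $H$ at $\delta_\varnothing$.

Let $\pi$ be a partition of $[q]$, with $|\pi|$ blocks. Two blocks $b,c$ with $\min b<\min c$ \emph{cross} if $\min c<t<\max c$ for some $t\in b$. An assignment $b\mapsto S_b$ of letters to blocks is \emph{admissible} if crossing blocks receive disjoint letters. Let $\chi(\pi)$ be the number of admissible assignments. These are the homomorphisms from the crossing graph of $\pi$ to the Kneser graph, whose vertices are the letters and whose edges are the disjoint pairs.

Admissibility can be tested on the stacks. For $t=1,\ldots,q$, push $S_b$ when $t=\min b$ and delete this piece when $t=\max b$. At a time $t\in b$ with $t>\min b$, the pieces above that of $b$ come from the blocks $c$ with $\min b<\min c<t<\max c$ and $S_b\cap S_c\ne\emptyset$. So an assignment is admissible if and only if
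\begin{equation}\label{E:stack}
 \text{at every time $t\in b$ with $t>\min b$, the piece of $b$ is on top of all stacks in $S_b$.}
\end{equation}

Part (ii) below is the Cartier--Foata identity \cite{CF69}.

\begin{lemma}\label{L:heap}
\begin{itemize}
\item[(i)] $\int t^q\dd\nu(t)=\sum_\pi\alpha^{|\pi|}\chi(\pi)$, where $\pi$ runs over all partitions of $[q]$.
\item[(ii)] The polynomial
\begin{equation}\label{E:p}
 p(s)=\sum_{0\le j\le k/m}\frac{k!}{j!\,(m!)^j\,(k-jm)!}(-s)^j
\end{equation}
has a least positive root $\alpha_*$. The series $Z(s)=\sum_{u\in\MM}s^{|u|}$ equals $1/p(s)$ for $0\le s<\alpha_*$ and diverges for $s\ge\alpha_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Expand $\langle\delta_\varnothing,H^q\delta_\varnothing\rangle$ by \eqref{E:H}. A factor $\alpha$ forms a singleton block with letter $S$. A factor $\sqrt\alpha\,\ell_S$ opens a block. The factors $\ell_S\ell_S^*$ and $\sqrt\alpha\,\ell_S^*$ vanish unless $S$ is exposed, and otherwise they respectively continue and close the block of the exposed piece. The nonzero terms therefore correspond to the partitions with an assignment satisfying \eqref{E:stack}, and each block has weight $\alpha$.

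(ii) We have $p(s)=\sum_F(-s)^{|F|}$ over all families $F$ of pairwise disjoint letters. The exposed letters of a heap form such a family, which is empty only for $\varnothing$. The heaps in which all of $F$ is exposed have generating series $s^{|F|}Z(s)$. Inclusion--exclusion gives $pZ=1$ as formal series. The $l$-th coefficient of $Z$ lies between $1$ and $M^l$, so its radius of convergence is positive and finite. By Pringsheim's theorem this radius is a root of $p$, and $p=1/Z>0$ before it. Divergence at $\alpha_*$ follows by monotone convergence.
\end{proof}

Finally, $\MP_\beta$ denotes the Marchenko--Pastur (free Poisson) law with rate $\beta$. Its $q$-th moment is $\sum\beta^{|\pi|}$ over the noncrossing partitions of $[q]$ \cite{NS06}. It is the limiting spectrum of $\sum_{i=1}^Ng_ig_i^\top$ for independent $g_i\sim\mathcal N(0,I/B_k)$ in $\R^{B_k}$. \emph{Gaussian equivalence} is thus the prediction that $\MP_\beta$ can be used in place of $\nu$ in the results below.

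\section{Spectrum and learning curve}\label{S:Main}

Two numbers summarize the kernel at the scaling \eqref{E:scal}:
\[
 \kappa=(k)_r\,a_k,\qquad \gamma=\sum_{j>k}(j)_r\,a_j .
\]
The first is the strength of the critical degree. The second is the ridge that the higher degrees induce.

\begin{theorem}\label{T:spec}
Assume \eqref{E:scal}. The empirical eigenvalue distribution of $G[h]$ converges weakly in probability to the law of $\gamma+\kappa T$, where $T$ has law $\beta^{-1}\nu+(1-\beta^{-1})\delta_0$.
\end{theorem}

For $\zeta>0$ define the bias and variance factors
\[
 \BB(\zeta)=\int\frac{\zeta^2}{(t+\zeta)^2}\dd\nu(t),\qquad
 \VV(\zeta)=\int\frac{t}{(t+\zeta)^2}\dd\nu(t).
\]

\begin{theorem}\label{T:risk}
Assume \eqref{E:scal} and $a_k>0$. Fix $\lambda\ge0$ with $\zeta:=(\lambda+\gamma)/\kappa>0$, and fix $C_0<\infty$. Let the deterministic targets $f=f_d\in C^r(\Sp)$ and the noise level satisfy
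\begin{equation}\label{E:target}
 \|P_jf\|^2\le C_0\mu_j\quad\text{for all }j\ge0,\qquad \tau^2\le C_0\lambda .
\end{equation}
Then, uniformly over such $f$ and $\tau$,
\begin{equation}\label{E:risk}
 \E\|\hat f-f\|^2=\|P_kf\|^2\,\BB(\zeta)
 +\frac{\tau^2+\sum_{j>k}(j)_r\|P_jf\|^2}{(k)_r}\,\VV(\zeta)
 +\sum_{j>k}\|P_jf\|^2+o(1).
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{E:target} is much weaker than a bound on $\|f\|_h^2=\sum_jB_j\|P_jf\|^2/\mu_j$. If all $a_j$ are positive, it holds for every sequence of polynomials with bounded degree and bounded $L^2$ norm. Since $C_0$ is arbitrary, the theorem covers every fixed noise level when $\lambda>0$, as well as exact interpolation of noiseless data.
\end{remark}

\begin{remark}
For $r=0$ we have $\nu=\MP_\alpha$, and \eqref{E:risk} is the curve of \cite{Xiao22}. For $r\ge1$, a component of the target of degree $j>k$ acts as noise with weight $(j)_r/(k)_r>1$. Derivative data therefore amplify the interference from the part of the target that is not learned.
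\end{remark}

\section{Implications of the limit law}\label{S:Impl}

We first identify $\nu$ in three cases. Together they cover every $m$ when $r\le2$. The symbols $*$ and $\boxplus$ denote classical and free convolution.

\begin{proposition}\label{P:closed}
\begin{itemize}
\item[(i)] If $m>r$, then $\nu=\MP_\beta$.
\item[(ii)] If $m=1$, then $\nu=\MP_\alpha^{*(r+1)}$.
\item[(iii)] If $m=r$, then $\nu=(\MP_\alpha*\MP_\alpha)^{\boxplus M/2}$.
\end{itemize}
\end{proposition}

Part (i) says that for $m>r$ the dependence between labels has no effect in the limit. In all other cases it causes a loss of information that no estimator can avoid.

\begin{corollary}\label{C:bayes}
Let $a_k>0$ and $\zeta=(\lambda+\gamma)/\kappa>0$. Suppose the target is a centered Gaussian process with covariance $h(x^\top y)$, and the noise is independent and Gaussian with $\tau^2=\lambda$. Then the least mean squared error over all estimators converges to
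\begin{equation}\label{E:bayes}
 \EE(a,\lambda)=\sum_{j>k}a_j+a_k\int\frac{\zeta}{t+\zeta}\dd\nu(t).
\end{equation}
If $m>r$, this equals the Gaussian equivalent prediction. If $m\le r$, it is strictly larger for all $\alpha,\zeta>0$.
\end{corollary}

Next we let $\zeta\downarrow0$ after $d\to\infty$. This describes a wide Gaussian kernel with a small ridge, and it is the regime where double descent is strongest.

\begin{proposition}\label{P:peak}
Let $p$ and $\alpha_*$ be as in Lemma \ref{L:heap}.
\begin{itemize}
\item[(i)] $\BB(0+)=p(\alpha)$ for $\alpha<\alpha_*$, and $\BB(0+)=0$ for $\alpha\ge\alpha_*$. The critical number of labels per unknown, $\beta_*=M\alpha_*$, equals $1$ if $m>r$ and exceeds $1$ if $m\le r$.
\item[(ii)] $\VV(0+)<\infty$ for every $\alpha\ne\alpha_*$.
\item[(iii)] At $\alpha=\alpha_*$, as $\zeta\downarrow0$,
\[
 \VV(\zeta)\asymp\begin{cases}
 \zeta^{-1/2},& m\ge2\text{ or }r=0,\\
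 \log(1/\zeta),& m=1\text{ and }r=1,\\
 1,& m=1\text{ and }r\ge2.
 \end{cases}
\]
\end{itemize}
\end{proposition}

\begin{remark}
For $m=1$ we have $p(s)=(1-s)^{r+1}$, so the threshold is $n=d$ and $\beta_*=r+1$. For Hessians at $n\asymp d^2$ we have $p(s)=1-6s+3s^2$ and $\beta_*=6-2\sqrt6\approx1.101$. The peak is then at $n\approx0.0918\,d^2$, while counting labels gives $d^2/12\approx0.0833\,d^2$.
\end{remark}

\begin{remark}
Polynomials of this type are known in other settings. The number $p(\alpha)/k!$ is the limit of $d^{-k}$ times the coefficient of $t^k$ in $(1-t^m)^n/(1-t)^d$, the series in the conjectures of Fr\"oberg and Iarrobino \cite{Fro85,Iar97}. Also, $p$ is the alternating independence polynomial of the intersection graph of the letters. Such polynomials give the threshold in the quantum Lov\'asz local lemma \cite{SMLM16,HLSZ19}. Our proofs use neither connection.
\end{remark}

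\section{Conclusion}

We have computed the limiting spectrum and test error of KRR with derivative data of any order at every critical scaling. The Marchenko--Pastur theory remains valid exactly when the sample exponent exceeds the derivative order. Otherwise the optimal error is larger, the interpolation threshold moves, and for $m=1$ the peak is damped.

Three questions are left open. First, Theorem \ref{T:risk} concerns the expected error; we have not shown concentration for a fixed target. Second, \eqref{E:target} excludes noisy data at exactly $\lambda=0$ and targets rougher than the Gaussian process of the kernel. Treating them seems to require control of the extreme eigenvalues of $G[h]$. Third, one may observe only a random fraction of the derivatives at each point. We expect the resulting laws to interpolate between $\nu$ and $\MP_\beta$.

\appendix

\section{Proofs in Section \ref{S:Main}}

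\subsection{Proof of Theorem \ref{T:spec}}

We begin with the monomial kernels $t^j$, whose feature maps are $\phi_j(x)=x^{\otimes j}$. Let $U_x^s\subset\Sym^s(x^\perp)$ be the subspace of traceless tensors. Its dimension is $(1+O(1/d))d^s/s!$. With $\Sym$ the symmetrizing projection, define for $j\ge s$
\[
 V_x^{j,s}:\Sym^s(\R^d)\to\Sym^j(\R^d),\qquad u\mapsto\binom js^{1/2}\Sym\big(x^{\otimes(j-s)}\otimes u\big).
\]

\begin{lemma}\label{L:jet}
\begin{itemize}
\item[(i)] $\tr G[t^j]\le C(1+j)^rN$, where $C$ depends only on $r$.
\item[(ii)] The map $V_x^{j,s}$ is an isometry on $U_x^s$. For $u\in U_x^s$ we have $\nabla^s\phi_j(x)[u]/\sqrt{s!}=\sqrt{(j)_s}\,V_x^{j,s}u$, read as zero if $j<s$. Hence for $s\le r$ the diagonal block of $G[h]$ on $U_{x_i}^s$ is $h^{(s)}(1)I$.
\item[(iii)] For fixed $j\ge r$ and independent uniform $x,y$, we have $\E\|(V_x^{j,r})^*V_y^{j,r}\|_F^2=O(d^{2r-j})$.
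\end{itemize}
\end{lemma}

\begin{proof}
(i) For a unit vector $v\perp x$,
\[
 \langle\phi_j(\exp_xtv),\phi_j(\exp_xt'v)\rangle=\cos^j(t-t')=\E e^{\mathrm i(t-t')W},
\]
where $W$ is a sum of $j$ independent random signs. So $|\nabla^s\phi_j(x)[v,\ldots,v]|^2=\E W^{2s}\le C(1+j)^s$. By polarization the same bound, with a larger $C$, holds for any $s$ unit arguments. Now sum over the at most $d^s$ entries, over $s\le r$, and over the inputs. The bound also shows that $(\sqrt{a_j}\phi_j)_j$ is a $C^r$ feature map for $h$, so $J$ is bounded for $\|\cdot\|_h$. Since all terms are nonnegative matrices, $G[h]=\sum_ja_jG[t^j]=\sum_j\mu_jG[Q_j]$.

(ii) For $u\in U_x^s$, the tensor $\Sym(x^{\otimes(j-s)}\otimes u)$ is the average of $\binom js$ pairwise orthogonal tensors of norm $|u|$, one for each placement of $u$. This gives the isometry. As a power series in $v$, the difference $\exp_xv-(x+v)$ is divisible by $|v|^2$, and so is $\phi_j(\exp_xv)-\phi_j(x+v)$. Traceless tensors annihilate the derivatives at zero of such a series. Therefore $\nabla^s\phi_j(x)[u]=(j)_s\Sym(x^{\otimes(j-s)}\otimes u)$, which is the stated formula. Finally, $\sum_ja_j(j)_s=h^{(s)}(1)$.

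(iii) Expanding the symmetrization writes $\langle V_x^{j,r}u,V_y^{j,r}u'\rangle$ as a linear combination, with coefficients independent of $d$, of
\[
 (x^\top y)^{j-r-l}\big\langle u[y^{\otimes l}],u'[x^{\otimes l}]\big\rangle,\qquad 0\le l\le\min(r,j-r).
\]
The partial contractions have operator norm at most one and rank at most $d^{r-l}$. So the $l$-th bilinear form has expected squared Frobenius norm at most $d^{r-l}\,\E(x^\top y)^{2(j-r-l)}=O(d^{2r-j})$.
\end{proof}

For random symmetric $N\times N$ matrices, write $A\approx A'$ if for every $\eta>0$ the fraction of eigenvalues of $A-A'$ outside $[-\eta,\eta]$ tends to zero in probability. This holds if the rank, the trace norm or the expected squared Frobenius norm of $A-A'$ is $o(N)$. By Weyl's inequalities, the relation is preserved under finite sums and does not change the limiting eigenvalue distribution.

The subspace $U=\bigoplus_iU_{x_i}^r$ of the label space has codimension $O(d^{k-1})=o(N)$. For $j\ge k$ define $V_j(u_1,\ldots,u_n)=\sum_iV_{x_i}^{j,r}u_i$ on $U$, and extend $V_j$ by zero on $U^\perp$.

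\begin{lemma}\label{L:red}
For each fixed $j$,
\[
 G[Q_j]\approx G[t^j]\approx\begin{cases}0,&j<k,\\ (k)_rV_k^*V_k,&j=k,\\ (j)_rI,&j>k.\end{cases}
\]
Moreover, $G[h]\approx\kappa V_k^*V_k+\gamma I$.
\end{lemma}

\begin{proof}
The coefficients of $Q_j-t^j$ tend to zero, so $G[Q_j]-G[t^j]$ has trace norm $o(N)$ by Lemma \ref{L:jet}(i). For $j<k$, the rank of $G[t^j]$ is at most $d^j=o(N)$. For $j\ge k$, the compression of $G[t^j]$ to $U$ is $(j)_rV_j^*V_j$ by Lemma \ref{L:jet}(ii), and compressing is a change of rank $o(N)$. For $j>k$, parts (ii) and (iii) of that lemma give
\[
 \E\|V_j^*V_j-I_U\|_F^2=O(n^2d^{2r-j})=O(Nd^{k-j})=o(N).
\]
For the last claim, the nonnegative matrix $\sum_{j>L}a_jG[t^j]$ has trace at most $CN\sum_{j>L}(1+j)^ra_j$. Apply the first part to the terms $j\le L$, and then let $L\to\infty$.
\end{proof}

It remains to find the spectrum of $V_k^*V_k$. For $I\subset[d]$ put $x^I=\prod_{e\in I}x(e)$, where $x(e)$ is the $e$-th coordinate. Let $F_x$ be the matrix with rows indexed by the $k$-subsets $K$ of $[d]$, columns indexed by the $r$-subsets $L$, and entries
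\[
 F_x[K,L]=\sqrt{m!}\;x^{K\setminus L}\,\mathbf 1\{L\subset K\}.
\]
Put $A=\sum_{i=1}^nF_{x_i}F_{x_i}^\top$.

\begin{lemma}\label{L:walk}
For every $q\ge1$, $\binom dk^{-1}\E\tr A^q\to\sum_\pi\alpha^{|\pi|}\chi(\pi)$, where $\pi$ runs over the partitions of $[q]$.
\end{lemma}

\begin{proof}
\underline{Step 1. Expansion into walks.}
By symmetry it suffices to consider the diagonal entry of $\E A^q$ at $K=[k]$. It is a sum over closed walks of $q$ steps on $k$-subsets. Step $t$ removes an $m$-subset $R_t$ of the current set and then inserts an $m$-set $I_t$ disjoint from what remains. It also carries a sample index $i_t$, and its weight is $m!\,x_{i_t}^{R_t}x_{i_t}^{I_t}$. Group the steps with equal sample index into a partition $\pi$. Its contribution is
\begin{equation}\label{E:contr}
 (n)_{|\pi|}\,(m!)^q\sum_{\text{walks}}\ \prod_{b\in\pi}\E\prod_{t\in b}x^{R_t}x^{I_t}.
\end{equation}
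The factor of a block $b$ vanishes unless each coordinate occurs an even number of times in its $2|b|$ sets. It is always $O(d^{-m|b|})$. If every coordinate that occurs does so exactly twice, it equals
\[
 \frac1{d(d+2)\cdots(d+2m|b|-2)}=(1+o(1))\,d^{-m|b|}.
\]

A coordinate outside $[k]$ is \emph{born} at the first step that inserts it, and it is \emph{native} to the block of that step. Let $R_b$ be the set removed at the first step of $b$. Its $m$ elements are not native to $b$. In a nonzero term, $b$ involves at most $m|b|$ distinct coordinates, so it has at most $m(|b|-1)$ native ones. There are $O(d^w)$ walks with $w$ births in total. Their contribution to \eqref{E:contr} is $O(d^{m|\pi|-mq+w})$, and $w\le m(q-|\pi|)$. So only \emph{tight} walks survive in the limit. These are the walks in which every block $b$ involves just $R_b$ and $m(|b|-1)$ native coordinates, each exactly twice.

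\underline{Step 2. The structure of tight walks.}
We claim that in a tight walk every block $b=\{t_1<\cdots<t_z\}$ satisfies
\begin{equation}\label{E:tight}
 \text{all of $I_{t_l}$ is born at $t_l$ and }R_{t_{l+1}}=I_{t_l}\quad(l<z),\qquad I_{t_z}=R_b .
\end{equation}
Say that $b$ \emph{holds} $e\in R_b$ from the removal at $t_1$ until $b$ inserts $e$. By induction on time we prove the first part of \eqref{E:tight}, together with the following invariant: a held coordinate has only one holder and is absent from the current set.

The first removal of a block takes coordinates that are present, hence not held, so it preserves the invariant. Consider the removal at $t_{l+1}$ and let $e\in R_{t_{l+1}}$. Since $e$ is present, $b$ does not hold it. If $e\in R_b$, then $b$ has already reinserted it, and this would be a third occurrence. So $e$ is native to $b$ and was born at an earlier step. The coordinates born at $t_1,\ldots,t_{l-1}$ have already occurred twice in $b$, by induction. Thus $e$ was born at $t_l$. Both sets have $m$ elements, so $R_{t_{l+1}}=I_{t_l}$, and all of this set was born at $t_l$.

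Consider an insertion by $b$. All natives of $b$ born at earlier steps have now occurred twice in $b$. So an inserted coordinate is either newly born, or it is an element of $R_b$ that $b$ holds and now releases. Both cases preserve the invariant, which completes the induction. The sets $I_{t_1},\ldots,I_{t_{z-1}}$ exhaust the natives of $b$, so $I_{t_z}=R_b$. Conversely, \eqref{E:tight} implies tightness.

\underline{Step 3. Counting tight walks.}
The $q-|\pi|$ newborn sets are pairwise disjoint $m$-subsets of $[d]\setminus[k]$. They can be chosen in $(1+o(1))(d^m/m!)^{q-|\pi|}$ ways. Fix them. We show that exactly $\chi(\pi)$ walks remain.

Keep the current set in $k$ numbered slots, starting with $e$ in slot $e$. A newborn set fills the vacated slots in increasing order, and a released coordinate returns to the slot it came from. At the first step of $b$, choosing $R_b$ amounts to choosing a letter $S_b$ of slots. All other moves are prescribed by \eqref{E:tight}. Run the stack process of Section \ref{S:Prelim} alongside the walk.

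At all times, slot $e$ contains a coordinate from the latest newborn set of the top block of stack $e$, or $e$ itself if that stack is empty. Indeed, opening a block covers the slots $S_b$ with its own newborn set. At a later step of $b$, its latest newborn set is therefore entirely present if and only if $b$ is on top of all stacks in $S_b$. In that case the step vacates exactly the slots $S_b$. It then either refills them with a newborn set or restores the coordinates that were there when $b$ opened. The blocks covered by $b$ have not moved in between, so the description is preserved.

Hence the prescribed moves are possible exactly when \eqref{E:stack} holds. In that case all stacks end empty and the walk returns to $[k]$. The assignment can be read off from the walk, so tight walks are in bijection with admissible assignments. Thus \eqref{E:contr} equals
\[
 n^{|\pi|}(m!)^q\,d^{-mq}\,(d^m/m!)^{q-|\pi|}\chi(\pi)+o(1)=\alpha^{|\pi|}\chi(\pi)+o(1).\qedhere
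\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:spec}]
The measure $\nu$ has compact support. By Lemmas \ref{L:heap}(i) and \ref{L:walk}, the expected eigenvalue distribution of $A$ converges weakly to $\nu$. Resampling one input changes $A$ by a matrix of rank at most $2\binom dr$. This changes each value of its empirical distribution function by $O(d^{-m})=O(1/n)$. By the Efron--Stein inequality each such value has variance $O(1/n)$, so the convergence holds in probability.

For $K=\{i_1,\ldots,i_j\}$ put $e_K=\sqrt{j!}\,\Sym(e_{i_1}\otimes\cdots\otimes e_{i_j})$. These tensors are orthonormal and span a subspace of codimension $O(d^{j-1})$ in $\Sym^j(\R^d)$. For $|K|=k$ and $|L|=r$,
\[
 \langle e_K,V_x^{k,r}e_L\rangle=\binom kr^{1/2}\frac{m!\,r!}{\sqrt{k!\,r!}}\,x^{K\setminus L}\mathbf 1\{L\subset K\}=F_x[K,L].
\]
So both $V_k$ and $[F_{x_1},\ldots,F_{x_n}]$ are compressions of $[V_{x_1}^{k,r},\ldots,V_{x_n}^{k,r}]$ to subspaces of codimension $O(d^{k-1})$. For every $t>0$, the numbers of eigenvalues of $V_k^*V_k$ and of $A$ above $t$ therefore differ by $O(d^{k-1})$. Since $N/\binom dk\to\beta$, the eigenvalue distribution of $V_k^*V_k$ tends to $\beta^{-1}\nu+(1-\beta^{-1})\delta_0$. Lemma \ref{L:red} finishes the proof.
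\end{proof}

\subsection{Proof of Theorem \ref{T:risk}}

Write $\hat f=\Lambda y$, where the linear map $\Lambda$ is given by \eqref{E:KRR}, and put
\[
 b_j=\frac1{B_j}\sum_l\E\|\Lambda JY_{j,l}-Y_{j,l}\|^2,\qquad v=\E\|\Lambda\|_F^2 .
\]
Here $\|\Lambda\|_F$ is the Hilbert--Schmidt norm of $\Lambda$ as a map into $L^2$.

Consider the Gaussian process $g=\sum_{j,l}(\mu_j/B_j)^{1/2}\xi_{j,l}Y_{j,l}$ with independent standard Gaussian $\xi_{j,l}$. It has covariance $h(x^\top y)$. Observe $y=Jg+\sqrt\lambda\,\varepsilon'$ with standard Gaussian noise $\varepsilon'$; the series for $Jg$ converges in mean square by Lemma \ref{L:jet}(i). Gaussian conditioning shows that $\Lambda y$ is the posterior mean of $g$. Hence the least mean squared error in this model is
\begin{equation}\label{E:lin}
 \EE_d(\mu,\lambda)=\sum_j\mu_jb_j+\lambda v\le h(1),
\end{equation}
where terms with a zero coefficient are omitted. In particular, $b_j<\infty$ when $\mu_j>0$.

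The next lemma expresses the joint invariance of points and derivatives; compare \cite{JinWu26}. Let $T_x^sf$ be the component of $\nabla^sf(x)/\sqrt{s!}$ in $U_x^s$.

\begin{lemma}\label{L:inv}
\begin{itemize}
\item[(i)] For polynomials $f,f'$ and $s\le r$, we have $\E\langle T_x^sf,T_x^sf'\rangle=\sum_j\sigma_{j,s}\langle P_jf,P_jf'\rangle$, where $\sigma_{j,s}=Q_j^{(s)}(1)\dim U_x^s$.
\item[(ii)] Under \eqref{E:target}, $\E\|\hat f-f\|^2=\sum_jb_j\|P_jf\|^2+\tau^2v$.
\end{itemize}
\end{lemma}

\begin{proof}
For $O\in\OO(d)$ we have $J_{Ox}(f\circ O^{-1})=O\cdot J_xf$. The action on the right is an isometry of tensors and preserves tracelessness. The norm $\|\cdot\|_h$ and the law of the inputs are also invariant. So both $\E|T_x^sf|^2$ and $\E\|\Lambda Jf-f\|^2$ are invariant quadratic forms in $f$. By Schur's lemma, each form makes distinct spaces $\YY_j$ orthogonal and is a multiple of $\|f\|^2$ on each of them. For the second form we use only the degrees with $\mu_j>0$.

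The multiples are found by taking traces. Let $T_{x,j}^s$ be the restriction of $T_x^s$ to $\YY_j$. By the addition formula and Lemma \ref{L:jet}(ii),
\begin{equation}\label{E:TT}
 T_{x,j}^s(T_{x,j}^s)^*=B_jQ_j^{(s)}(1)\,I,
\end{equation}
which gives (i). For (ii) the multiple is $b_j$ by definition, and the noise adds $\tau^2v$. This proves (ii) for polynomials. For general $f$, the partial sums of $\sum_jP_jf$ converge to $f$ in the Sobolev space $H^r$, so their errors converge in probability to the error of $f$. These errors are Cauchy in mean square by \eqref{E:target} and \eqref{E:lin}, so the identity passes to the limit.
\end{proof}

Let $\mathbf 1_l$ be the sequence with a one at index $l$ and zeros elsewhere.

\begin{lemma}\label{L:bayes}
If $a_k>0$ and $\lambda+\gamma>0$, then $\EE_d(\mu,\lambda)\to\EE(a,\lambda)$, with $\EE$ as in \eqref{E:bayes}. If also $a_l>0$ and $|\eta|$ is small, then $\EE_d(\mu+\eta\mathbf 1_l,\lambda)\to\EE(a+\eta\mathbf 1_l,\lambda)$.
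\end{lemma}

\begin{proof}
Put $G=G[h]$ and $W_j=\mu_jG[Q_j]$, so that $0\preceq W_j\preceq G$. Given the inputs, Gaussian conditioning shows that the mean squared error in degree $j$ is
\[
 E_j=\mu_j\Big(1-B_j^{-1}\tr\big[(G+\lambda I)^+W_j\big]\Big)\in[0,\mu_j].
\]

\underline{Degrees $j>k$.} The trace is at most $N$, and $N/B_j\le N/B_{k+1}\to0$. By \eqref{E:mu}, $\sum_{j>k}\E E_j\to\sum_{j>k}a_j$.

\underline{Degrees $j<k$.} Any estimator of $P_jg$ gives an upper bound on $\E E_j$. Let $s=\min(j,r)$, and let $y_i'$ be the component of the $i$-th observation in $U_{x_i}^s$. Take
\[
 \tilde g_j=\frac1{n\sigma_{j,s}}\sum_{i=1}^n(T_{x_i,j}^s)^*y_i' .
\]
Given $g$, this is an average of $n$ independent terms, and its mean is $P_jg$ by Lemma \ref{L:inv}(i). By Lemma \ref{L:jet}(ii), $\E|y_i'|^2=(h^{(s)}(1)+\lambda)\dim U_x^s$. With \eqref{E:TT} this gives
\[
 \E E_j\le\frac{B_jQ_j^{(s)}(1)\,\E|y_1'|^2}{n\sigma_{j,s}^2}=\frac{B_j\,(h^{(s)}(1)+\lambda)}{n\sigma_{j,s}}=O(d^{j-m-s})=O(1/d).
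\]
Here we used $Q_j^{(s)}(1)\to(j)_s>0$ and $j-s\le m-1$.

\underline{Degree $k$.} For $D\succeq0$ put
\[
 \psi(D)=\tr\big[(W_k+D)^+W_k\big]=\lim_{\delta\downarrow0}\tr\big[W_k^{1/2}(W_k+D+\delta I)^{-1}W_k^{1/2}\big].
\]
The matrix in the last trace lies between $0$ and $I$ and decreases in $D$. Replacing $D$ by $D'$ changes it by a matrix of norm at most one and rank at most $\operatorname{rank}(D-D')$. So $\psi$ is nonincreasing and $|\psi(D)-\psi(D')|\le\operatorname{rank}(D-D')$.

Take $D=G+\lambda I-W_k\succeq0$. Lemma \ref{L:red} and \eqref{E:mu} give $W_k\approx\kappa V_k^*V_k$ and $D\approx(\lambda+\gamma)I$. Fix $0<\epsilon<\lambda+\gamma$, and reset to $\lambda+\gamma$ all eigenvalues of $D$ that are more than $\epsilon$ away from it. This is a change of rank $o(N)$ in probability. Therefore
\[
 \psi\big((\lambda+\gamma+\epsilon)I\big)-o(N)\le\psi(D)\le\psi\big((\lambda+\gamma-\epsilon)I\big)+o(N)
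\]
in probability. For $z>0$, the limiting spectrum of $V_k^*V_k$ gives $B_k^{-1}\psi(zI)\to\int\kappa t/(\kappa t+z)\dd\nu(t)$. Letting $\epsilon\downarrow0$, we obtain $E_k\to a_k\int\zeta/(t+\zeta)\dd\nu(t)$ in probability. Since $E_k$ is bounded, its mean converges too.

Adding the three ranges proves the first claim. The second concerns the kernel $h+\eta Q_l$, whose harmonic coefficients $\mu+\eta\mathbf 1_l$ are nonnegative for large $d$. By linearity, \eqref{E:mu}, Lemma \ref{L:jet}(ii) and Lemma \ref{L:red} hold for this kernel, with limiting coefficients $a+\eta\mathbf 1_l$. So the same proof applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:risk}]
Let $\rho(\zeta)=\int\zeta/(t+\zeta)\dd\nu(t)$. Then $\rho'=\VV$ and $\rho-\zeta\rho'=\BB$. Differentiating \eqref{E:bayes}, with $\zeta=(\lambda+\gamma)/\kappa$, gives
\[
 \bar v:=\frac{\partial\EE}{\partial\lambda}=\frac{\VV(\zeta)}{(k)_r},\qquad
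 \bar b_j:=\frac{\partial\EE}{\partial a_j}=\begin{cases}0,&j<k,\\ \BB(\zeta),&j=k,\\ 1+(j)_r\bar v,&j>k.\end{cases}
\]
These formulas also show that $\sum_ja_j\bar b_j+\lambda\bar v=\EE(a,\lambda)$.

Let $a_j>0$, and use the unchanged map $\Lambda$ in the Gaussian model with coefficients $\mu\pm\eta\mathbf 1_j$. Its error there is $\EE_d(\mu,\lambda)\pm\eta b_j$, which is at least the optimal error of that model. So for small $\eta>0$ and large $d$,
\[
 \frac{\EE_d(\mu+\eta\mathbf 1_j,\lambda)-\EE_d(\mu,\lambda)}\eta\le b_j\le\frac{\EE_d(\mu,\lambda)-\EE_d(\mu-\eta\mathbf 1_j,\lambda)}\eta .
\]
Let $d\to\infty$ by Lemma \ref{L:bayes}, and then let $\eta\downarrow0$. This gives $b_j\to\bar b_j$. If $\lambda>0$, perturbing $\lambda$ in the same way gives $v\to\bar v$. If $\lambda=0$, then $\tau=0$ and $v$ plays no role.

It remains to sum over $j$. We have $\liminf\mu_jb_j\ge a_j\bar b_j$ for every $j$, trivially so if $a_j=0$. By \eqref{E:lin} and Lemma \ref{L:bayes}, $\sum_j\mu_jb_j\to\sum_ja_j\bar b_j$. All terms are nonnegative, so Scheff\'e's argument gives $\sum_j|\mu_jb_j-a_j\bar b_j|\to0$. Since $\bar b_j=O((1+j)^r)$, \eqref{E:target} and \eqref{E:mu} yield
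\[
 \sum_j\|P_jf\|^2|b_j-\bar b_j|\le C_0\sum_j|\mu_jb_j-a_j\bar b_j|+C_0\sum_j|\mu_j-a_j|\,\bar b_j\to0 .
\]
The right side does not depend on $f$. Substituting into Lemma \ref{L:inv}(ii) proves \eqref{E:risk}.
\end{proof}

\section{Proofs in Section \ref{S:Impl}}

Put $\Gamma(\zeta)=\int(t+\zeta)^{-1}\dd\nu(t)=\langle\delta_\varnothing,(H+\zeta)^{-1}\delta_\varnothing\rangle$. By \eqref{E:H},
\begin{equation}\label{E:energy}
 \langle\xi,H\xi\rangle=\sum_{u\in\MM}\sum_S\big(\sqrt\alpha\,\xi(u)+\xi(Su)\big)^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\xi(\varnothing)^2\le\Gamma(\zeta)\langle\xi,(H+\zeta)\xi\rangle$, with equality when $\xi$ is a multiple of $(H+\zeta)^{-1}\delta_\varnothing$. Taking $\xi(u)=(-\sqrt s)^{|u|}$, we obtain
\begin{equation}\label{E:lower}
 \Gamma(\zeta)\ge\frac1{\big(M(\sqrt\alpha-\sqrt s)^2+\zeta\big)Z(s)}\qquad\text{whenever }Z(s)<\infty .
\end{equation}

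\subsection{Proof of Proposition \ref{P:closed}}

(i) If $m>r$, then $k<2m$ and no two letters are disjoint. So $\chi(\pi)=M^{|\pi|}$ for noncrossing $\pi$, and $\chi(\pi)=0$ otherwise. Lemma \ref{L:heap}(i) gives the moments of $\MP_\beta$.

(ii) If $m=1$, a heap is determined by the heights of its $k$ stacks. Thus $\ell^2(\MM)$ is a $k$-fold tensor product, and $H$ is a sum of $k$ operators, one on each factor. Each of them is the operator for $m=1$, $r=0$, whose spectral measure is $\MP_\alpha$ by (i).

(iii) We use the description of free cumulants by connected partitions \cite{Lehner02}. Merging the blocks in each component of the crossing graph of $\pi$ gives a noncrossing partition. The weight $\alpha^{|\pi|}\chi(\pi)$ is multiplicative over these components. By the moment--cumulant formula, the $q$-th free cumulant of $\nu$ is therefore $\sum\alpha^{|\pi|}\chi(\pi)$ over the partitions of $[q]$ with connected crossing graph.

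If $m=r$, the Kneser graph consists of $M/2$ disjoint edges, and a connected graph maps into one of them. So every free cumulant is $M/2$ times its value for $m=r=1$. In that case $\nu=\MP_\alpha*\MP_\alpha$ by (ii). Free cumulants add under $\boxplus$, which proves the claim. \qed

\subsection{Proof of Corollary \ref{C:bayes}}

The limit is Lemma \ref{L:bayes}, and the case $m>r$ is Proposition \ref{P:closed}(i). Let $m\le r$. The law $\MP_\beta$ belongs to the operator \eqref{E:H} with a single letter and with $\beta$ in place of $\alpha$. For that operator, $\xi=(H+\zeta)^{-1}\delta_\varnothing$ is a square summable solution of
\[
 \sqrt\beta\,\xi(l-1)+(1+\beta+\zeta)\xi(l)+\sqrt\beta\,\xi(l+1)=0,\qquad l\ge1 .
\]
Hence $\xi(l)$ is a multiple of $(-\theta)^l$ for some $\theta\in(0,1)$. The equality case of \eqref{E:lower} gives
\[
 \int\frac{\dd\MP_\beta(t)}{t+\zeta}=\frac{1-\theta^2}{(\sqrt\beta-\theta)^2+\zeta}.
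\]
Now return to $\nu$ and take $s=\theta^2/M$. There are at most $M^l$ heaps of size $l$. There are fewer for $l=2$, because two disjoint letters exist and commute. So $Z(s)<1/(1-\theta^2)$, and \eqref{E:lower} gives $\Gamma(\zeta)>\int(t+\zeta)^{-1}\dd\MP_\beta(t)$. \qed

\subsection{Proof of Proposition \ref{P:peak}}

We need two lemmas. The first applies the random path method for electrical networks \cite[Chapters 2 and 3]{LP16}. For $0<s<\alpha_*$, let $\mathsf u$ be a random heap with $\mathbb P(\mathsf u=u)=p(s)s^{|u|}$, and put $\omega_s(u)=p(s)(-s/\sqrt\alpha)^{|u|}$.

\begin{lemma}\label{L:path}
If $0<s<\alpha_*$ and $s\le\alpha$, then $\|\omega_s\|_2^2=p(s)^2Z(s^2/\alpha)<\infty$, and every $\xi\in\ell^2(\MM)$ satisfies
\[
 |\xi(\varnothing)-\langle\omega_s,\xi\rangle|^2\le\langle\xi,H\xi\rangle\sum_{l\ge1}(s/\alpha)^l\,\mathbb P(|\mathsf u|\ge l).
\]
\end{lemma}

\begin{proof}
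The norm is finite because $s^2/\alpha\le s<\alpha_*$. Write $\xi(u)=(-\sqrt\alpha)^{|u|}\varphi(u)$, so that $\langle\omega_s,\xi\rangle=\E\varphi(\mathsf u)$. For an edge $e=(u,Su)$ put $|e|=|u|+1$ and $\Delta_e=\varphi(u)-\varphi(Su)$. Then \eqref{E:energy} reads $\langle\xi,H\xi\rangle=\sum_e\alpha^{|e|}\Delta_e^2$.

For every heap, fix one path of pushes that leads to it from $\varnothing$. Let $\vartheta_e$ be the probability that the path of $\mathsf u$ uses $e$. If this path visits $u$, then $\mathsf u$ consists of some heap $u'$ placed on top of $u$. This has probability at most $\sum_{u'}p(s)s^{|u'|+|u|}=s^{|u|}$. Hence $\vartheta_e\le s^{|e|}$. Also, $\sum_{|e|=l}\vartheta_e=\mathbb P(|\mathsf u|\ge l)$. Telescoping along the path and applying Cauchy--Schwarz, we get
\[
 |\varphi(\varnothing)-\E\varphi(\mathsf u)|^2\le\Big(\sum_e\vartheta_e|\Delta_e|\Big)^2
 \le\langle\xi,H\xi\rangle\sum_e\frac{\vartheta_e^2}{\alpha^{|e|}}
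 \le\langle\xi,H\xi\rangle\sum_{l\ge1}(s/\alpha)^l\,\mathbb P(|\mathsf u|\ge l).\qedhere
\]
\end{proof}

\begin{lemma}\label{L:simple}
If $m\ge2$, then $\alpha_*$ is a simple root of $p$.
\end{lemma}

\begin{proof}
Let $p_j$ be the polynomial \eqref{E:p} with $j$ in place of $k$, and let $\alpha_j$ be its least positive root. For $j<m$ we have $p_j=1$ and set $\alpha_j=\infty$. Splitting the disjoint families according to whether they cover the element $j$, and differentiating \eqref{E:p}, we get
\[
 p_j(s)=p_{j-1}(s)-s\binom{j-1}{m-1}p_{j-m}(s),\qquad p_j'=-\binom jmp_{j-m}\qquad(j\ge m).
\]
We claim that $\alpha_j<\alpha_{j-1}$ for $j\ge m$. This holds for $j=m$, since $\alpha_m=1$. For $j>m$, the induction hypothesis and $m\ge2$ give $\alpha_{j-1}<\alpha_{j-m}$. The first identity then gives $p_j(\alpha_{j-1})<0$, which proves the claim. In particular $\alpha_k<\alpha_{k-m}$, so $p_k'(\alpha_k)<0$ by the second identity.
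\end{proof}

\begin{proof}[Proof of Proposition \ref{P:peak}]
(i) We have $\BB(0+)=\nu(\{0\})$. By \eqref{E:energy}, every vector in the kernel of $H$ is a multiple of $\xi_0(u)=(-\sqrt\alpha)^{|u|}$, and $\|\xi_0\|_2^2=Z(\alpha)$. So the kernel is spanned by $\xi_0$ if $Z(\alpha)<\infty$ and is trivial otherwise. In both cases $\nu(\{0\})=1/Z(\alpha)$, and Lemma \ref{L:heap}(ii) gives the formula.

If $m>r$, then $p(s)=1-Ms$ and $\beta_*=1$. If $m\le r$, there are at most $M^2-1$ heaps of size two. So there are at most $(M^2-1)^l$ of size $2l$, and at most $M$ times as many of size $2l+1$. Hence $\alpha_*\ge(M^2-1)^{-1/2}>1/M$.

(ii) Let $\alpha<\alpha_*$ and take $s=\alpha$ in Lemma \ref{L:path}. Then $\omega_s=\xi_0/Z(\alpha)$ is the projection of $\delta_\varnothing$ onto the kernel of $H$. Put $\xi=(H+\zeta)^{-1}(\delta_\varnothing-\omega_s)$. Then $\xi\perp\omega_s$ and
\[
 \langle\xi,H\xi\rangle=\VV(\zeta)\le\int_{t>0}\frac{\dd\nu(t)}{t+\zeta}=\xi(\varnothing).
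\]
The lemma gives $\VV(\zeta)\le\E|\mathsf u|=-\alpha p'(\alpha)/p(\alpha)$ for all $\zeta>0$.

Now let $\alpha\ge\alpha_*$ and $\xi=(H+\zeta)^{-1}\delta_\varnothing$. Then $\xi(\varnothing)=\Gamma(\zeta)=\langle\xi,H\xi\rangle+\zeta\|\xi\|_2^2$. For $0<s<\alpha_*$, Lemma \ref{L:path} gives
\[
 \xi(\varnothing)\le\Big(\frac s{\alpha-s}\Big)^{1/2}\langle\xi,H\xi\rangle^{1/2}+\|\omega_s\|_2\|\xi\|_2 .
\]
One more application of Cauchy--Schwarz yields
\begin{equation}\label{E:upper}
 \Gamma(\zeta)\le\frac s{\alpha-s}+\frac{p(s)^2}{\zeta\,p(s^2/\alpha)} .
\end{equation}
If $\alpha>\alpha_*$, let $s\uparrow\alpha_*$. The second term vanishes in the limit, so $\VV(\zeta)\le\Gamma(\zeta)\le\alpha_*/(\alpha-\alpha_*)$.

(iii) Let $\alpha=\alpha_*$ and $m\ge2$, and take $s=\alpha_*-\sqrt\zeta$. By Lemma \ref{L:simple}, both $p(s)$ and $p(s^2/\alpha)$ are of order $\sqrt\zeta$. So \eqref{E:lower} and \eqref{E:upper} give $\rho(\zeta)=\zeta\Gamma(\zeta)\asymp\sqrt\zeta$. The function $\rho$ is concave and nonnegative, and $\rho'=\VV$. For a constant $L>1$ we thus have
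\[
 \frac{\rho(L\zeta)-\rho(\zeta)}{(L-1)\zeta}\le\VV(\zeta)\le\frac{\rho(\zeta)}\zeta .
\]
Choosing $L$ large gives $\VV(\zeta)\asymp\zeta^{-1/2}$.

Finally let $m=1$. Then $\alpha_*=1$ and $\nu=\MP_1^{*k}$. The law $\MP_1$ has density $(2\pi)^{-1}\sqrt{(4-t)/t}$ on $(0,4)$, and
\[
 \MP_1([0,t/k])^k\le\nu([0,t])\le\MP_1([0,t])^k .
\]
So $\nu([0,t])\asymp t^{k/2}$ for $0<t\le1$. For a large constant $L$, also $\nu((t/L,t])\asymp t^{k/2}$. Summing over these intervals gives
\[
 \VV(\zeta)\asymp\sum_{l\ge0}\frac{L^{-l(1+k/2)}}{(L^{-l}+\zeta)^2}.
\]
This is of order $\zeta^{-1/2}$ for $k=1$, of order $\log(1/\zeta)$ for $k=2$, and of order one for $k\ge3$. Since $k=r+1$, these are the remaining cases.
\end{proof}

\end{document}
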